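# The Price of Local Queue Information for Delay-Optimal Power Control in Multi-Hop Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much delay is lost when each transmitter in a buffered relay network sees only its own queue. The network has $N$ fading links, acyclic probabilistic routes of at most $H$ hops, and an average power budget on every link. The benchmark is the optimal centralized policy with exactly the same budgets. For arbitrary fading, the worst-case delay ratio is exactly $H$. For a log-concave class that includes Rayleigh MIMO links, the ratio is $O(\sqrt{\min\{H,\log N\}})$ at every load. Both orders, $\sqrt H$ and $\sqrt{\log N}$, are attained by Rayleigh networks in heavy traffic. Finally, in a symmetric two-hop system whose source has no more power than its relays combined, the ratio is bounded by an absolute constant even against queue-aware relay selection.

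## I. Introduction

A relay with a buffer can wait for a good channel, and so trade delay for power. The best tradeoff solves a constrained Markov decision problem (CMDP) whose state contains every queue in the network. Its size is exponential, and its solution needs global queue state information (QSI). Wang, Lau and Cui [1] proposed to control a two-hop system by per-node value functions and local QSI instead, and argued that this is asymptotically optimal in heavy traffic. Their proposal raises a basic question: *at a given load and given power budgets, how much delay can global QSI save, and how does the saving grow with the network?*

The single-queue problem is well understood [2], [3], and the order of the power–delay tradeoff is known up to a logarithm for a fixed downlink [4]. For queues in series, the classical results describe the structure of the optimal policy [5]–[7]. The closest guarantees are those of Vaze and Nair [8] and Khanna [9]. They show that static speeds achieve a constant competitive ratio for the *sum* of delay and energy, independent of the network. Such a ratio does not bound delay under a power constraint, because delay diverges as the budget approaches the minimum power needed for stability. On a single Rayleigh link with spare power $s$, a static speed has delay of order $1/s$, while the optimum has order $1/\sqrt s$.

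In this paper we answer the question for Jackson networks of fading links, giving the local policy no extra power. We first show that the worst-case ratio is $H$ when the fading is arbitrary. We then show that it falls to $O(\sqrt{\min\{H,\log N\}})$ for log-concave fading, and construct centralized policies that prove both orders sharp. Thus $N$ one-dimensional problems solve the $N$-dimensional CMDP within a factor $O(\sqrt{\log N})$.

The main difficulty is that a centralized controller can use the same packets to protect many links at once. We limit this sharing by aggregating the queues over a hierarchy of time scales and telescoping a convex functional. This step is modeled on square-function inequalities for martingales [10]. We also use Jackson's product form [11] and a workload argument in the spirit of [12].

## II. System Models

### A. Network Architecture and Queue Dynamics

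Links $1,\dots,N$ each have an infinite buffer, with queue length $Q_i$. Packets enter queue $i$ from outside as a Poisson process of rate $\alpha_i$. After transmission on link $i$, a packet joins queue $j$ with probability $r_{ij}$ and leaves with probability $r_{i0}$, independently of the past.

Routing is acyclic, and $H$ is the largest number of links on a route. The throughputs $\lambda_i>0$ solve $\lambda_j=\alpha_j+\sum_i\lambda_ir_{ij}$.

### B. Physical Layer Model

Link $i$ receives transmission opportunities as a Poisson process of finite rate $\nu_i$. At each opportunity, the channel state determines the energy needed to send one packet. These energies are i.i.d. with distribution function $F_i$ on $[0,\infty)$. All these processes are independent. Transmissions are instantaneous, so they never overlap and the half-duplex constraint holds.

The cheapest way to transmit at rate $\mu\in[0,\nu_i]$ is to use the opportunities whose energy is below a threshold, randomizing at ties. This requires power
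$$c_i(\mu)=\int_0^\mu F_i^{-1}(x/\nu_i)\,dx. \tag{1}$$
The function $c_i$ is convex and lower semicontinuous, and $c_i(0)=0$.

**Definition 1 (Log-Concave Fading).** *A link is log-concave if $\log F_i$ is concave.*

**Example 1.** A Rayleigh link has $F(x)=e^{-1/x}$ in suitable units, and is log-concave. So is an i.i.d. Rayleigh MIMO link that sends a fixed-rate packet with equal powers on its $n$ strongest eigenmodes. Indeed, the ordered eigenvalues $\xi$ have a log-concave density, and the set $\{(\xi,t):\sum_{k\le n}\log(1+\xi_k/(nt))\ge R\}$ is convex. By Prékopa's theorem on marginals [13], $\log F(1/t)$ is concave in $t$. It is also nonincreasing, so substituting $t=1/x$ preserves concavity.

### C. Optimization Objective and Control Policy

**Definition 2 (Centralized and Local Policies).** *A centralized policy decides at each opportunity whether to transmit, using the current energy, the entire past of the network and randomization. A local policy runs link $i$ by the threshold rule at a rate $m_i(Q_i)$, where $m_i(0)=0$ and $0<m_i(q)\le\nu_i$ for $q\ge1$.*

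The network starts empty. The backlog of a policy is
$$W=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_iQ_i(t)\,dt,$$
and its average powers are defined in the same way. By Little's law, the mean end-to-end delay is $W/\sum_i\alpha_i$. Backlog ratios are therefore delay ratios.

## III. Constrained Markov Decision Problem Formulation

### A. CMDP Formulation

**Problem 1 (Delay-Optimal Power Control).** *Minimize $W$ subject to average power at most $P_i<\infty$ on each link $i$.*

Let $W^*$ and $W^{\rm loc}$ be the infima over centralized and local policies. We assume throughout that $W^*<\infty$.

### B. Steady-State Description of Centralized Policies

With unit vectors $e_i$ and $e_0=0$, the generator under the rate vector $\mu$ is
$$\mathcal Lf(q)=\sum_i\alpha_i[f(q+e_i)-f(q)]+\sum_i\mu_i\sum_{j\ge0}r_{ij}[f(q-e_i+e_j)-f(q)].$$

**Lemma 1 (Steady-State Pair).** *For every feasible policy with backlog $W<\infty$, there are random vectors $Q\in\mathbb Z_+^N$ and $\mu\in\prod_i[0,\nu_i]$, with $\mu_i=0$ whenever $Q_i=0$, such that*
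$$\mathbb E\sum_iQ_i\le W,\qquad \mathbb E\,c_i(\mu_i)\le P_i,\qquad \mathbb E\mu_i=\lambda_i,\qquad \mathbb E\,\mathcal Lf(Q)=0 \tag{2}$$
*for every Lipschitz function $f$.*

*Proof:* See Appendix A.

### C. Per-Link Problems

Let $\ell_i$ be the infimum of the mean queue length of link $i$ in isolation, over local rules, with Poisson input $\lambda_i$ and budget $P_i$. This is the single-queue problem of [3]. In terms of the queue length distribution $\pi$, it is the convex program of minimizing $\sum_q q\pi(q)$ subject to $\sum_q\pi(q)c_i(\lambda_i\pi(q-1)/\pi(q))\le P_i$.

**Lemma 2 (Decomposition).** $W^{\rm loc}=\sum_i\ell_i$.

*Proof:* By Jackson's theorem [11], a local policy has invariant measure $\prod_i\prod_{k=1}^{q_i}\lambda_i/m_i(k)$, and is positive recurrent exactly when this measure is summable. Each link then has the same queue length distribution and power as in isolation. ∎

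For a random rate $\mu$ of mean $\lambda$, write
$$\delta(\mu)=\mathbb E(\mu-\lambda)^+=\tfrac12\mathbb E|\mu-\lambda|.$$
We drop the link index in the next lemma.

**Lemma 3 (Single-Link Bounds).** *Let $\mu\in[0,\nu]$ satisfy $\mathbb E\mu=\lambda$ and $\mathbb E\,c(\mu)\le P$. Let $X$ be a random variable in $\mathbb Z_+$.*

- *(a) If $\mathbb E[\mu;X=x]=\lambda\Pr[X=x-1]$ for all $x\ge0$, then $\delta(\mu)>0$ and $\ell\le\mathbb EX$.*
- *(b) If $\Pr[\mu>0]\le p\le1/2$, then $\ell\le2p$.*
- *(c) If the link is log-concave, then $\ell\le9\lambda/\delta(\mu)$.*
- *(d) If any two random rates $a,b$ of mean $\lambda$ satisfy $\mathbb E[b;X=x]=\mathbb E[a;X=x-1]$ for all $x\ge0$, then*
$$\mathbb EX\ge\frac{\lambda}{2(\delta(a)+\delta(b))}-\frac12 .$$

*Proof:* See Appendix B.

## IV. Performance of Distributive Control

### A. Arbitrary Fading

**Theorem 1 (Exact Price under Arbitrary Fading).** *Every network satisfies $W^{\rm loc}\le H\,W^*$. For every $H$, the factor $H$ is best possible.*

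*Proof:* See Appendix C.

In particular, a two-hop network loses at most a factor of two, for any number of relays and at any load.

### B. Log-Concave Fading

**Theorem 2 (Square-Root Bound at Every Load).** *There is an absolute constant $C_1$ such that every network of log-concave links satisfies*
$$W^{\rm loc}\le C_1\sqrt{\min\{H,\ \log_2(2N)\}}\;W^*.$$

*Proof:* See Appendix D.

The links may have unrelated rates, fading laws and budgets. Theorems 1 and 2 also hold when a budget is shared among several links, because the local policy matches the centralized power link by link.

### C. Tightness in Heavy Traffic

**Theorem 3 (Matching Lower Bounds).** *There is an absolute constant $C_2$ such that, for every sufficiently large $K$, each of the following networks of identical Rayleigh links has budgets for which $W^{\rm loc}\ge\sqrt K\,W^*/C_2$:*

- *(a) a line of $N=2^K$ links;*
- *(b) a tree with $H=K+1$, when $K$ is a power of two.*

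*Hence the worst-case ratio under log-concave fading is $\Theta(\sqrt{\log N})$ among networks with at most $N$ links, and $\Theta(\sqrt H)$ among networks with at most $H$ hops.*

*Proof:* See Appendix E.

**Remark 1 (Interpretation).** In these examples, $K$ groups of links fluctuate on different time scales. A local policy keeps a separate reserve for each group, so the reserves add. The centralized policy keeps one reserve, in which the $K$ fluctuations add in mean square.

### D. Queue-Aware Relay Selection

So far the controller could not choose the next hop. We now allow this in the topology of [1]. A source with a single queue and Poisson arrivals has one link to each of $M$ relays. Each relay has a queue and a link to the destination. All $2M$ links have the same $\nu$ and the same log-concave $F$. The source has total budget $P_S$, and each relay has budget $P_R$.

A centralized policy controls every link separately, so it can steer packets according to all the queues. In a local policy, the first-hop links share one threshold that depends on the source queue, and each relay uses its own queue.

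**Theorem 4 (Two Hops with Relay Selection).** *If $P_S\le MP_R$, then $W^{\rm loc}\le72\,W^*$ for every $M$ and every load.*

*Proof:* See Appendix F.

## V. Discussions

The proof of Theorem 2 gives $C_1=2\times10^5$, which we have not optimized. For short routes, Theorem 1 is the useful numerical bound.

Our model differs from that of [1], which has slots, variable rates, finite buffers and two simultaneous transmissions. Theorem 3 therefore does not formally contradict the optimality claim made there. It does show that heavy traffic alone does not make own-queue control optimal.

Our upper bounds apply also to any policy class with more information. Our lower bounds do not cover policies that observe downstream queues, such as backpressure. We also make no claim for queue-aware routing beyond Theorem 4, where a strong source can pool the resources of weak relays [14].

## VI. Summary

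We have found the worst-case value of global QSI for power control in acyclic Jackson networks of fading links. It is a factor of exactly $H$ for arbitrary fading. For log-concave fading it is $\Theta(\sqrt H)$ in the number of hops and $\Theta(\sqrt{\log N})$ in the number of links. The guarantees hold at every load and require only one single-queue optimization per link.

## Appendix A: Proof of Lemma 1

Let $\mu_i(t)$ be the predictable intensity of transmissions on link $i$. By (1), the link spends energy with intensity at least $c_i(\mu_i(t))$. Sample $(Q(t-),\mu(t))$ at a uniform time in $[0,T]$. These laws are tight because $W<\infty$. Let $(Q,\mu)$ be a weak subsequential limit as $T\to\infty$.

The condition that $\mu_i=0$ whenever $Q_i=0$ is closed. The two inequalities in (2) follow from lower semicontinuity. For bounded $f$, Dynkin's formula shows that the sampled mean of $\mathcal Lf$ is $O(1/T)$. Since $\mathcal Lf$ is bounded and continuous in $(q,\mu)$, we get $\mathbb E\mathcal Lf=0$.

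Truncation and dominated convergence extend this to Lipschitz $f$. Taking $f=q_j$ shows that $\mathbb E\mu$ solves the traffic equations, so $\mathbb E\mu=\lambda$. ∎

## Appendix B: Proof of Lemma 3

(a) Let $x_0$ be the least value of $X$. The hypothesis shows that every $x\ge x_0$ has positive probability and that $\mu=0$ on $\{X=x_0\}$. Hence $\delta(\mu)>0$. The rule $m(q)=\mathbb E[\mu\mid X=x_0+q]$ has the law of $X-x_0$ as its stationary law. By Jensen's inequality, its power is at most $P$.

(b) Use the constant rate $\lambda/p\le\nu$. Its power $p\,c(\lambda/p)$ is at most $P$, by convexity and $c(0)=0$. Its mean queue length is $p/(1-p)\le2p$.

(c) Write $\delta=\delta(\mu)$. We may assume $\delta>0$. Note that $\delta\le\lambda$ and $\lambda+\delta\le\nu$. Put
$$w(x)=F^{-1}(x/\nu),\qquad \tilde c(x)=\int_\lambda^x(w(y)-w(\lambda))\,dy\ge0.$$
Any rate of mean $\lambda$ has power $c(\lambda)+\mathbb E\tilde c$. By Jensen's inequality,
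$$P-c(\lambda)\ge\mathbb E\,\tilde c(\max\{\mu,\lambda\})\ge\tilde c(\lambda+\delta). \tag{3}$$

Log-concavity of $F$ makes $s\mapsto w(e^s)$ convex. So $w(x)-w(\lambda)\ge a\log(x/\lambda)$ for some $a\ge0$. Integrating on the two sides of $\lambda$ gives
$$\tilde c(\lambda+\delta)\ge\frac{a\delta^2}{3\lambda},\qquad \tilde c(x)\le\frac{a(\lambda-x)^2}{\lambda}\quad(0\le x\le\lambda). \tag{4}$$

Let $\epsilon=\delta/(3\lambda)$, $z=1/(1+\epsilon)$, and
$$m(q)=\lambda(1+\epsilon)\frac q{q+2}.$$
The stationary law is $(1-z)^3\binom{q+2}2z^q$, with mean $3/\epsilon=9\lambda/\delta$. We have $m\le\lambda+\delta/3$. Since $\lambda-m(q)\le2\lambda/(q+2)$, we also have
$$\mathbb E[((\lambda-m)^+)^2]\le2\lambda^2(1-z)^2\le2\delta^2/9.$$
By convexity and (4), $\mathbb E\tilde c(m)\le(\frac13+\frac23)\tilde c(\lambda+\delta)$. The rule is therefore feasible by (3).

(d) Summing the hypothesis up to $x$ gives
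$$\lambda\Pr[X=x]=\mathbb E[\lambda-b;X\le x]+\mathbb E[a-\lambda;X\le x-1]\le\delta(a)+\delta(b).$$
Add to $X$ an independent uniform variable on $[0,1]$. The sum is nonnegative and has density at most $\theta=(\delta(a)+\delta(b))/\lambda$, so its mean is at least $1/(2\theta)$. ∎

## Appendix C: Proof of Theorem 1

**Upper bound.** Take a pair from Lemma 1, and draw the remaining route of each packet independently. Let $X_i$ count the packets that still have to cross link $i$. Then $\sum_iX_i\le H\sum_iQ_i$.

Let $h_j$ be the probability that a packet in queue $j$ crosses link $i$, so that $h_i=1$. For $0<z<1$, put
$$f(q)=\mathbb E[z^{X_i}\mid Q=q]=\prod_j(1-h_j+h_jz)^{q_j}.$$
A transmission on $j\ne i$ leaves $f$ unchanged in mean. A transmission on $i$ divides it by $z$. Since $\sum_j\alpha_jh_j=\lambda_i$,
$$\mathcal Lf=(1-z)(\mu_i/z-\lambda_i)f.$$
Taking expectations and comparing powers of $z$ gives the hypothesis of Lemma 3(a). Hence $\sum_i\ell_i\le\sum_i\mathbb EX_i\le HW$.

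**Sharpness.** Take a line of $H\ge2$ links with arrival rate $1$. Fix $0<\beta<1/H$ and an integer $n$, and let $\eta=(H\beta)^n$. On each link, opportunities of energy $0$ occur at rate $\beta$, and those of energy $1$ at rate $\nu-\beta$. Thus $c(\mu)=(\mu-\beta)^+$. Set $P_i=1-\beta+\eta$.

A feasible local rule has $\mathbb E(\beta-m)^+\le\eta$. Its stationary law satisfies $\pi(q)m(q)=\pi(q-1)$, so $\beta\pi(q)\le\pi(q-1)+\eta$. This gives $\Pr[Q\le q]\le4\eta\beta^{-q-1}$. Uniformly in $\nu$, as $n\to\infty$,
$$\ell_i\ge(1-o(1))\,n\,\frac{\log(1/(H\beta))}{\log(1/\beta)}.$$

The centralized policy moves packets in lockstep, much as in [8]. It first places one packet in each of queues $2,\dots,H$. It then works in rounds, in each of which every link transmits once. When no round is in progress, one starts if $Q_1>n$. One also starts if $Q_1\ge1$ and some link has a free opportunity, which that link uses. Within a round, each link that has not yet transmitted uses its next opportunity.

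As $\nu\to\infty$, rounds become instantaneous, and $(Q_1-n)^+$ is dominated by a queue of vanishing load. So $Q_1$ converges to the birth–death chain on $\{0,\dots,n\}$ with rates $1$ and $H\beta$, which is empty with probability at most $\eta$. In the limit, each link makes free transmissions at rate at least $\beta(1-\eta)$. Its power is at most $1-\beta+\beta\eta+o(1)<P_i$.

Thus $W^*\le n+2H$ for large $\nu$. Letting $n\to\infty$ and then $\beta\to0$ makes the ratio tend to $H$. ∎

## Appendix D: Proof of Theorem 2

Take a pair from Lemma 1, and put $u_i=\mu_i-\lambda_i$ and $\delta_i=\delta(\mu_i)$. Appendix C and Lemma 3(a) show that $\delta_i>0$.

**Lemma 4 (Anti-Concentration).** *Let $Z$ be an affine function of $Q$ whose mean increment at a transmission on link $j$ is $-1$. If $d\ge\delta_j+\mathbb E|\mathcal LZ|$, then for all $x\ge0$,*
$$\Pr[|Z|\le x]\le2(x+1)d/\lambda_j.$$

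*Proof:* Let $\psi$ be a convex function with $\psi'(z)$ equal to $z$ clipped to $[-x-1,x+1]$. Every transition contributes to $\mathcal L\psi(Z)$ a linear term and a nonnegative remainder. By Jensen's inequality, the mean remainder for link $j$ is at least $\psi(Z-1)-\psi(Z)+\psi'(Z)$. This equals $1/2$ when $|Z|\le x$. So (2) gives
$$\mathbb E[\mu_j;|Z|\le x]\le2(x+1)\,\mathbb E|\mathcal LZ|.$$
The left side is at least $\lambda_j\Pr[|Z|\le x]-\delta_j$. ∎

**Step 1: Reduction.** Let $I=\{i:\Pr[Q_i>0]>1/2\}$, so that $|I|\le2W$. By Lemma 3(b), $\sum_{i\notin I}\ell_i\le2W$, and we may assume that $I$ is nonempty. Define
$$\Lambda_i=\lambda_i/\delta_i,\qquad A=\{i\in I:\Lambda_i\ge N^{-1}\max_{j\in I}\Lambda_j\},\qquad S=\sum_{i\in A}\Lambda_i.$$
Then $\sum_{i\in I}\Lambda_i\le2S$. By Lemma 3(c),
$$W^{\rm loc}\le2W+18S. \tag{5}$$

**Step 2: Aggregation by time scale.** Give each $i\in A$ the time scale $\tau_i=\lambda_i/\delta_i^2$ and the level $k(i)=\lfloor\log_2\tau_i\rfloor$. Let
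$$A_k=\{i\in A:k(i)\ge k\},\qquad \Delta_k=\sum_{i\in A_k}\delta_i.$$

Let $G_k(i,j)$ be the probability that $j$ is the first link of $A_k$ on the route from $i$, counting $i$ itself. Let $G_k(i,0)$ be the probability that there is no such link. For $j\in A_k$, define
$$Y_j^k=\sum_iQ_iG_k(i,j),\qquad y_j^k=\mathbb EY_j^k>0,\qquad \rho_j^k=Y_j^k/y_j^k,$$
and set $\rho_0^k=1$. By the Markov property of routes, for $n\in A_{k+1}$,
$$Y_n^{k+1}=\sum_{j\in A_k}Y_j^kG_{k+1}(j,n),\qquad y_n^{k+1}=\sum_{j\in A_k}y_j^kG_{k+1}(j,n). \tag{6}$$

A transmission on a link outside $A_k$ leaves $Y_j^k$ unchanged in mean. Also, every linear function has zero drift when $\mu=\lambda$. Therefore
$$\mathcal LY_j^k=-u_j+\sum_{i\in A_k}u_i\sum_{l\ge1}r_{il}G_k(l,j).$$
Writing $\beta_j^k=\mathbb E|\mathcal LY_j^k|$, we obtain
$$\sum_{j\in A_k}\beta_j^k\le4\Delta_k. \tag{7}$$

**Step 3: The drifts are small.** For $j$ of level $k$ and $n\in A_{k+1}\cup\{0\}$, let
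$$Z_{jn}=y_j^k(\rho_j^k-\rho_n^{k+1}).$$
A transmission on $j$ lowers $Y_j^k$ by one, because routing is acyclic. It leaves $\rho_n^{k+1}$ unchanged in mean, because $j\notin A_{k+1}$. So Lemma 4 applies to $Z_{jn}$ with
$$d_{jn}=\delta_j+\beta_j^k+y_j^k\beta_n^{k+1}/y_n^{k+1},$$
where the last term is omitted for $n=0$.

Put $d_j=\sum_nG_{k+1}(j,n)d_{jn}$. By (6) and (7), $\sum_{j:k(j)=k}d_j\le9\Delta_k$. Hence
$$\sum_{j\in A}\tau_jd_j\le18\sum_k2^k\Delta_k\le36\sum_{i\in A}\tau_i\delta_i=36S.$$
Since $\Lambda_j^2=\lambda_j\tau_j$, the Cauchy–Schwarz inequality gives $\sum_{j\in A}\lambda_j/d_j\ge S/36$. With $x_j=(\lambda_j/(4d_j)-1)^+$ and $|A|\le2W$, this yields
$$S\le144\Big(2W+\sum_{j\in A}x_j\Big). \tag{8}$$

**Step 4: Telescoping across levels.** For $s,t\ge0$, let $\phi(s)=(s-1)^2/(s+1)$ and
$$D(s,t)=\phi(s)-\phi(t)-\phi'(t)(s-t)=\frac{4(s-t)^2}{(1+s)(1+t)^2}.$$
Put $\Phi_k=\sum_{j\in A_k}y_j^k\phi(\rho_j^k)$. Since $0\le\phi(s)\le s+1$, we have $0\le\mathbb E\Phi_k\le2W$. Moreover,
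$$\Phi_k-\Phi_{k+1}=\sum_{j\in A_k}\ \sum_{n\in A_{k+1}\cup\{0\}}y_j^kG_{k+1}(j,n)\,D(\rho_j^k,\rho_n^{k+1}). \tag{9}$$
Here the linear terms cancel by (6) when $n\ne0$, and $\phi(1)=\phi'(1)=0$ handles $n=0$.

Let $j$ have level $k$, and suppose that $x=\lambda_j/(4d_{jn})-1$ is positive. By Lemma 4, $|Z_{jn}|>x$ with probability at least $1/2$. By Markov's inequality, each of $\rho_j^k$ and $\rho_n^{k+1}$ exceeds $8$ with probability at most $1/8$. So with probability at least $1/4$, we have $D\ge4x^2/(729(y_j^k)^2)$. In all cases,
$$\mathbb E\,D(\rho_j^k,\rho_n^{k+1})\ge\frac{[(\lambda_j/(4d_{jn})-1)^+]^2}{729\,(y_j^k)^2}.$$

The right side is convex in $d_{jn}$. Keep only the links of level $k$ in (9), apply Jensen's inequality over $n$, and sum over $k$. This gives
$$\sum_{j\in A}\frac{x_j^2}{y_j^{k(j)}}\le1458\,W. \tag{10}$$

**Step 5: Counting overlaps.** Call a link of $A$ a *record* on a route if its level exceeds that of every earlier link of $A$ on the route. The expected number of records on the route from $i$ is $\sum_{j\in A}G_{k(j)}(i,j)$. It is at most $H$.

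For a second bound, condition on the first link $i_0$ of $A$ on the route. A later link $j$ is visited with probability at most $\lambda_j/\lambda_{i_0}$. So links with $\lambda_j<\lambda_{i_0}/N$ contribute at most one record in expectation. Every other $j\in A$ satisfies
$$\tau_j=\Lambda_j^2/\lambda_j\le N^3\tau_{i_0}.$$
These links contribute at most $3\log_2N+2$ records. With $\kappa=\min\{H,3\log_2(2N)\}$, we conclude that
$$\sum_{j\in A}y_j^{k(j)}\le\kappa W. \tag{11}$$

By (10), (11) and the Cauchy–Schwarz inequality, $\sum_jx_j\le39\sqrt\kappa\,W$. Then (8) gives $S\le5904\sqrt\kappa\,W$, and (5) completes the proof. ∎

## Appendix E: Proof of Theorem 3

Both networks are trees directed toward the destination, with total arrival rate $1$. Every link has $F(x)=e^{-1/x}$ and $\nu=4N$. Then $c'(\mu)=1/\log(\nu/\mu)$, so $c''$ is positive and continuous on $(0,\nu)$.

We construct a centralized policy with backlog at most $3L+o(L)$, and take its powers as the budgets. Below, $C$ denotes absolute constants. The symbols $O$ and $o$ refer to $L\to\infty$ with the network fixed.

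For a set $B$ of links, write $Q(B)=\sum_{i\in B}Q_i$, and likewise for other vectors. Let $T_i$ consist of $i$ and all links upstream of it. The drift of $Q(T_i)$ is $\lambda_i-\mu_i$. A prescribed drift vector $b$ for $Q$ is therefore realized by
$$\mu_i=\lambda_i+u_i,\qquad u_i=-b(T_i). \tag{12}$$

**Step 1: Nested blocks.** Start with the set of all links as the only active block. In stage $t=1,2,\dots$, each of the $n_t$ active blocks $B$ is split into $B'$ and $B''$, until only singletons remain. Each stage has a width $\eta_t\le1/480$ and is of one of two kinds.

- In a *halving* stage, $\theta_t=1/2$ and both parts stay active.
- In a *peeling* stage, $\theta_t=2\eta_t$, the part $B'$ is a singleton, and only $B''$ stays active.

We shall choose the stages so that
$$\sum_{\rm halving}\eta_t^2+\sum_{\rm peeling}\eta_t\le2. \tag{13}$$
Let $\sigma_t$ bound, for each block of stage $t$, the total rate under $\mu=\lambda$ of events that change $Q(B')$ or $Q(B'')$. Define the margins and the control of $B$ by
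$$y_B^\pm=\eta_tQ(B)\pm\big(Q(B')-\theta_tQ(B)\big),\qquad v_B=48\sigma_t\big(1/y_B^+-1/y_B^-\big).$$
Add a stage $0$ with margins $y_0^+=\sum_iQ_i-L$ and $y_0^-=3L-\sum_iQ_i$, with $\sigma_0=2$, and with $v_0$ defined in the same way. Each event changes each margin by at most one.

Give the total backlog the drift $v_0$, and define $b$ recursively by
$$b(B')=\theta_tb(B)+v_B,\qquad b(B'')=(1-\theta_t)b(B)-v_B.$$
Then $y_B^\pm$ has drift $\eta_tb(B)\pm v_B$.

**Step 2: The policy.** Let $q^\circ$ be an integer rounding of the point with total backlog $2L$ and $Q(B')=\theta_tQ(B)$ for all blocks. All its margins have order $L$.

A *normal phase* starts at $q^\circ$ and uses (12) until the first time $\zeta$ at which some margin falls below $L^{1/4}$. During this phase each part of a block holds at least a fraction $\eta_t$ of its packets, so every queue has order $L$. Also $u_i=O(L^{-1/4})$, so the rates are admissible. The region is finite and a run of arrivals leaves it, so $\mathbb E\zeta<\infty$.

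A *reset phase* follows, and is also used at time zero. Link $i$ runs at rate $2N$ if $Q_i>q_i^\circ$ and is otherwise silent, until $Q=q^\circ$.

To bound the length of a reset, weight each excess $(Q_i-q_i^\circ)^+$ by its number of remaining hops. The weighted total rises by at most $N$ at rate $1$. When positive, it falls by between $1$ and $N$ at rate at least $2N$. Wait until every entry link has received $3L$ new packets, and then until this total is zero. At that time $Q\le q^\circ$. If $Q_i<q_i^\circ$, then link $i$ has been silent throughout the reset, so $Q(T_i)\ge3L$, which is impossible. Hence $Q=q^\circ$.

By comparison with a random walk of negative drift, a reset has mean length $O(L)$ and mean integrated backlog $O(L^2)$.

**Step 3: The normal phase.** For a block $B$ of stage $t$, put
$$s_\pm=1/y_B^\pm,\qquad s_B=\max\{s_+,s_-\},\qquad g_B=\eta_tQ(B),\qquad \Theta_B=s_+^2+s_-^2.$$
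Since $\min\{s_+,s_-\}\le1/g_B$,
$$(s_+-s_-)(s_+^3-s_-^3)\ge(s_+-s_-)^4\ge s_B^4/8-g_B^{-4}.$$
For large $L$, Taylor's formula and the inequality $4xs^3\le x^4+3s^4$ give
$$\begin{aligned}\mathcal L\Theta_B&\le-2v_B(s_+^3-s_-^3)+4\eta_t|b(B)|s_B^3+8\sigma_ts_B^4\\&\le\sigma_t\big[-s_B^4+96g_B^{-4}+(\eta_tb(B)/\sigma_t)^4\big].\end{aligned}$$
The same holds in stage $0$, with $g=L$ and without the last term.

Write $\langle h\rangle=\mathbb E\int_0^\zeta h\,dt/\mathbb E\zeta$. By Dynkin's formula,
$$\frac{\mathbb E\Theta_B(Q(\zeta))}{\sigma_t\mathbb E\zeta}+\langle s_B^4\rangle\le\frac{O(L^{-2})}{\mathbb E\zeta}+96\langle g_B^{-4}\rangle+\Big(\frac{\eta_t}{\sigma_t}\Big)^4\langle b(B)^4\rangle. \tag{14}$$
The drift $b(B)$ is a linear combination of controls from earlier stages. By induction on $t$, the left side of (14) is $O(L^{-4}+L^{-2}/\mathbb E\zeta)$. At time $\zeta$, some $\Theta_B$ is at least $L^{-1/2}$. Summing over blocks gives
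$$1/\mathbb E\zeta=O(L^{-7/2}).$$
Thus resets occupy a fraction $O(L^{-5/2})$ of the time, and the backlog is at most $3L+o(L)$. The first term on the right of (14) is $o(L^{-4})$.

Next consider the average of $Q(B)^{-4}$ over the active blocks. It starts at no more than $L^{-4}$. A halving stage multiplies it by at most
$$\tfrac12\big[(\tfrac12+\eta_t)^{-4}+(\tfrac12-\eta_t)^{-4}\big]\le16(1+C\eta_t^2).$$
A peeling stage multiplies it by at most $(1-3\eta_t)^{-4}\le1+C\eta_t$. By (13), the average at the start of stage $t$ is at most $C(n_t/L)^4$ throughout the normal phase.

Let $\|h\|_t^4$ be the average of $\langle h(B)^4\rangle$ over the blocks active after stage $t-1$. Then (14) gives $\|b\|_1\le C/L$ and
$$\|v\|_t\le\frac{C\sigma_tn_t}{\eta_tL}+48\eta_t\|b\|_t.$$
Consequently,
$$\|b\|_{t+1}\le\gamma_t\|b\|_t+\frac{C\sigma_tn_t}{\eta_tL}, \tag{15}$$
with $\gamma_t=0.6$ in a halving stage and $\gamma_t=2$ in a peeling stage.

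**Step 4: The cost of local control.** The policy is regenerative, and link $i$ has mean rate $\lambda_i$. Its power therefore satisfies
$$P_i-c(\lambda_i)=\tfrac12c''(\lambda_i)\langle u_i^2\rangle+o(L^{-2}).$$
By (3), every feasible local rule has $\delta(m)\le\langle u_i^4\rangle^{1/4}+o(1/L)$. Lemma 3(d), with $a\equiv\lambda_i$ and $b=m$, gives
$$\ell_i\ge\frac{\lambda_i}{2\langle u_i^4\rangle^{1/4}+o(1/L)}-\frac12. \tag{16}$$

**Step 5: The line.** Use $K$ halving stages on dyadic intervals, with $B'$ the upstream half. Take $\eta_t=K^{-1/2}$ and $\sigma_t=3$. Then (13) holds and $n_t=2^{t-1}$. By (15),
$$\|b\|_{t+1}\le C2^t\sqrt K/L.$$

Let $J_t$ contain the last link of $B'$ for each block $B$ of stage $t$. These sets are disjoint, and $|J_t|=2^{t-1}$. For $i\in J_t$, the set $T_i$ is a disjoint union of upstream halves of blocks containing $i$, at most one from each stage $s\le t$. If $i$ is uniform in $J_t$, then its block of stage $s$ is uniform. By (12) and Minkowski's inequality,
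$$\Big(\frac1{|J_t|}\sum_{i\in J_t}\langle u_i^4\rangle\Big)^{1/4}\le2\sum_{s\le t}\|b\|_{s+1}\le C2^t\sqrt K/L.$$

By (16) and Jensen's inequality, $\sum_{i\in J_t}\ell_i\ge L/(C\sqrt K)$ for large $L$. Summing over the $K$ stages gives $W^{\rm loc}\ge\sqrt K\,L/C$. Since $W^*\le3L+o(L)$, this proves (a).

**Step 6: The tree.** Let $K=2^p$. Arrange the links as a complete $K$-ary tree with depths $0,\dots,K$ and equal arrival rates at the leaves. A link of depth $h$ has throughput $K^{-h}$.

For $h=0,\dots,K-1$, start from the blocks $T_i$ with $i$ of depth $h$. Peel off $i$, with width $1/K$. Then separate its $K$ subtrees in $p$ halving stages, using width $(2^jK)^{-1/2}$ for a block of $2^j$ subtrees. Condition (13) holds, and we may take $\sigma_t=3/n_t$ in every stage.

Let $U_h^4$ be the average of $\langle u_i^4\rangle$ over the links of depth $h$. By (12) and (15), $U_0\le C/L$ and
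$$U_{h+1}\le0.6^p\Big(2U_h+\frac{CK}L\Big)+\frac{C\sqrt K}L\sum_{j=1}^p0.6^{\,j-1}2^{j/2}\le\frac{2U_h}{\sqrt K}+\frac{C\sqrt K}L.$$
Here we used $0.6<2^{-1/2}$. Hence $U_h\le C\sqrt K/L$ for all $h$.

The throughputs at each depth sum to one. By (16) and Jensen's inequality, each depth contributes at least $L/(C\sqrt K)$ to $W^{\rm loc}$. Summing over the depths proves (b). ∎

## Appendix F: Proof of Theorem 4

The proof of Lemma 1 applies to this system. It gives random queues $Q_S,Q_1,\dots,Q_M$, first-hop rates $a_1,\dots,a_M$ and second-hop rates $b_1,\dots,b_M$. Relabel the relays by an independent uniform permutation. This preserves stationarity, the backlog and the constraints.

If the arrival rate is $M\lambda$, each $a_j$ and each $b_j$ now has mean $\lambda$. Moreover,
$$\mathbb E\,c(a_j)\le P_S/M\le P_R,\qquad \mathbb E\,c(b_j)\le P_R. \tag{17}$$

Regard the first-hop links as one link with opportunity rate $M\nu$ and power function $Mc(\mu/M)$. By convexity, the rate $\mu=\sum_ja_j$ meets the budget $P_S$. Stationarity of $Q_S$ gives the hypothesis of Lemma 3(a). So the source has a feasible local rule with mean queue length at most $\mathbb EQ_S$. This rule sends each packet to a uniformly random relay, and Lemma 2 applies.

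It remains to bound the single-link optimum $\ell_j$ of relay $j$. If $\Pr[Q_j>0]\le1/2$, then Lemma 3(b) gives $\ell_j\le2\,\mathbb EQ_j$.

Otherwise $\mathbb EQ_j>1/2$. Let $\delta=\max\{\delta(a_j),\delta(b_j)\}$. By (17), Lemma 3(c) applies to both rates, so $\ell_j\le9\lambda/\delta$. Stationarity of $Q_j$ and Lemma 3(d) give
$$\lambda/\delta\le4\,\mathbb EQ_j+2\le8\,\mathbb EQ_j.$$
Hence $\ell_j\le72\,\mathbb EQ_j$. Summing over the source and the relays completes the proof. ∎
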